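\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{postulate}[1]{\par\smallskip\noindent\textbf{#1}\quad\slshape}{\par\smallskip}

\renewcommand{\phi}{\varphi}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\mods}{\operatorname{mod}}
\newcommand{\Th}{\operatorname{Th}}
\newcommand{\TC}{\operatorname{TC}}
\newcommand{\red}{\operatorname{red}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\corr}{\textsf{corroborate}}
\newcommand{\rangecond}{\textsf{range-cond}}

\title{Who Is Demonstrably an Expert?\\
Learning from Independent Sources without Ground Truth}
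\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several sources report on a long series of cases. We are told neither their
expertise nor the truth of any case. Whom can we learn to trust, and on what? We
answer this in the belief change framework of Singleton and Booth, where
expertise is a partition of the valuations and all reports are sound, i.e.\
false only through lack of expertise. We assume that cases are i.i.d., and that
sources draw their reports independently from unknown distributions depending
only on their cells. Every valuation has positive probability, as does every
sound report in a vocabulary that includes the single valuations. We show that
the reports then have a unique coarsest explanation, and we give an operator
which finds it. With any prescribed confidence this operator never holds a false
belief, and in the limit it believes everything that any truth-tracking method
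does. We also determine the limits of elementary conditioning and score-based
methods which track the truth about both cases and expertise. If sources may
abstain, all of them are dominated by one conditioning method, which can fail to
trust anyone even where our operator finds all the expertise there is. With at
least two sources and two variables, either class contains an optimal method if
and only if every permitted report is a single valuation.
\end{abstract}

\section{Introduction}

Two doctors see the same long series of patients, and each gives a verdict on
conditions X and Y. No test results are ever available. The doctors agree on X
half of the time and on Y half of the time, and every possible pair of diagnoses
turns up. So far they might both be tossing coins.

Then we notice a pattern. Whatever Dr.\ A says about Y, Dr.\ B finds Y in three
quarters of the patients in whom Dr.\ A finds X, and in one quarter of the rest.
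If the doctors are honest and work independently, Dr.\ A cannot be guessing
about X, since a guess would tell us nothing further about her colleague's
report. If the same pattern holds with the doctors and the conditions exchanged,
Dr.\ B is not guessing about Y. We can now diagnose every patient, although no
verdict has been checked and neither condition has two experts.

Singleton and Booth~\cite{SB22} introduced a framework for such situations, with
several sources, several cases, and unknown expertise which is fixed across
cases. They proposed two classes of belief change operators, \emph{conditioning}
and \emph{score-based}, and compared them by postulates. They later asked when
the resulting beliefs become true~\cite{SB24}, supposing that in each case a
source eventually reports \emph{everything} it considers possible. Under that
supposition a non-expert on X reveals herself by reporting both X and its
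negation. A doctor who gives one verdict per patient never does this.

We study the problem with one report per source in each case, a growing number
of cases, and no reliable information. Reports are random. Each source follows
an unknown and possibly very biased policy, which responds only to distinctions
that the source can make. We do not assume that any source, or any majority, is
better than chance.

\paragraph{Contribution.}
Our results concern the model of Section~\ref{sec:problem}. In it, sources are
independent given the true state, cases are i.i.d.\ with full support, and every
sound report in a vocabulary containing the single valuations has positive
probability.

First, we determine exactly which expertise can be learned. Each distribution of
reports has a unique coarsest explanation (Theorem~\ref{thm:least}). With $n$
propositional variables, each distinction in it is witnessed by at most $n$
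other sources, and this bound is sharp (Theorem~\ref{thm:witness}).

Second, we construct an operator which, in the limit, believes everything that
any truth-tracking method believes (Theorem~\ref{thm:optimal}). With probability
at least $1-\delta$ it never holds a false belief, even if the true states are
an arbitrary fixed sequence. It satisfies the basic postulates of~\cite{SB22}
and extends AGM revision~\cite{AGM}.

Third, we determine when the two existing classes can reach this limit. Here we
require that beliefs about expertise, as well as about cases, become true, and
we impose a weak form of the elementariness condition of~\cite{SB22}. If sources
may abstain, arbitrary scores achieve nothing beyond a single conditioning
method (Theorem~\ref{thm:collapse}). In particular, no such method can learn to
trust the two doctors. With at least two sources and two variables, either class
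reaches the limit precisely when no vague report is permitted
(Theorem~\ref{thm:dichotomy}).

\paragraph{Paper outline.}
Section~\ref{sec:framework} recalls the framework and Section~\ref{sec:problem}
states the learning problem. Section~\ref{sec:demonstrable} characterises
demonstrable expertise, and Section~\ref{sec:construction} gives the optimal
operator. Conditioning and score-based operators are analysed in
Section~\ref{sec:limits}. Related work and conclusions follow in
Sections~\ref{sec:related} and~\ref{sec:conclusion}. The proofs are in the
appendix.

\section{The Framework}
\label{sec:framework}

The notions in this section are those of~\cite{SB22}, in lighter notation.

\paragraph{Syntax and semantics.}
Let $\V$ be the set of valuations of the variables $p_1,\dots,p_n$. We identify
a propositional formula with its set of models, so $\top=\V$, and we write $u$
also for the formula whose only model is $u$. The ordinary sources form a set
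$I=\{1,\dots,m\}$. There is also a reliable source $\ast$, whose partition
always consists of singletons.

A \emph{profile} $\Pi=(\Pi_i)_{i\in I}$ gives each ordinary source a partition
of $\V$. We write $\Pi_i[v]$ for the cell of $v$, and $\Pi_i[\phi]$ for the
union of the cells which meet $\phi$. We write $\Pi\preceq\Lambda$ if each
$\Pi_i$ refines $\Lambda_i$. In the \emph{trivial} profile every partition is
$\{\V\}$. A \emph{world} for the cases $1,\dots,T$ is a tuple
$W=(\Pi,v_1,\dots,v_T)$, and its profile is denoted by $\Pi^W$. The language
consists of the Boolean combinations of propositional, expertise and soundness
formulas, where
\[
\begin{array}{lll}
W,c\models\phi &\iff& v_c\in\phi,\\
W,c\models E_i(\phi) &\iff& \Pi_i[\phi]=\phi,\\
W,c\models S_i(\phi) &\iff& v_c\in\Pi_i[\phi].
\end{array}
\]
Thus truth in case $c$ depends only on $\Pi$ and $v_c$.

For a set $\Y$ of worlds, $\Th(\Y)$ is the collection whose $c$-th member is the
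set of formulas true in case $c$ throughout $\Y$. For a collection $B=(B_c)_c$,
the set $\mods(B)$ contains the worlds which satisfy $B_c$ in case $c$ for every
$c$. We write $B\sqsubseteq B'$ for case-wise inclusion.

\paragraph{Operators.}
A \emph{report} $\tuple{i,c,\phi}$ says that source $i$ asserts the consistent
formula $\phi$ in case $c$. An operator maps each finite sequence $\sigma$ of
reports to knowledge $K^\sigma$ and beliefs $B^\sigma$. We consider model-based
operators without prior knowledge. That is, with
\[
\X_\sigma=\{W\mid W,c\models S_i(\phi)\text{ for all }\tuple{i,c,\phi}\in\sigma\},
\]
we have $K^\sigma=\Th(\X_\sigma)$, and $B^\sigma=\Th(\Y_\sigma)$ for some
$\Y_\sigma\subseteq\X_\sigma$. Let $\X_\sigma(\Lambda)$ be the set of worlds in
$\X_\sigma$ with profile $\Lambda$.

A \emph{conditioning} operator takes $\Y_\sigma=\min_\le\X_\sigma$ for a fixed
total preorder $\le$ on worlds. A \emph{score-based} operator takes the members
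of $\X_\sigma$ which minimise
\[
r_\sigma(W)=r_0(W)+\sum_{\tuple{i,c,\phi}\in\sigma}d(W,\tuple{i,c,\phi}).
\]
Here $r_0$ and $d$ take values in $\mathbb{N}\cup\{\infty\}$, and $r_\sigma$ is
finite exactly on $\X_\sigma$. Both functions may depend on the whole of $W$.
Conditioning is the special case in which $d$ takes only the values $0$ and
$\infty$.

An operator is \emph{elementary at $\sigma$} if $\Y_\sigma=\mods(B^\sigma)$, so
that its beliefs describe its choice of worlds exactly. This holds whenever
$\Y_\sigma$ is a union of sets $\X_\sigma(\Lambda)$, because soundness formulas
define $\X_\sigma$ and expertise formulas define any set of profiles.

The three main examples in~\cite{SB22} have this form. The conditioning
operators \textsf{var-based-cond} and \textsf{part-based-cond} maximise,
respectively, the number of true formulas $E_i(p_k)$ and the total number of
cells. The score-based operator \textsf{excess-min} minimises the sum of
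$|\Pi_i[\phi]\setminus\phi|$ over the reports.

\section{The Problem}
\label{sec:problem}

\subsection{Random Reports}

Fix a \emph{vocabulary} $\F$: a set of consistent formulas which contains every
single valuation. The choice $\F=\V$ describes a labelling task, and
$\F=\V\cup\{\top\}$ lets a source abstain. We may also take all consistent
formulas.

A \emph{testimony} $t\in\F^I$ lists one report from each ordinary source. It is
\emph{decisive} if $t\in\V^I$. We write $t_{-i}$ for the reports of the sources
other than $i$. The valuations at which $t$ is sound, and the \emph{range} of a
profile, are
\[
\Pi[t]=\bigcap_{i\in I}\Pi_i[t_i],
\qquad
R(\Pi)=\{t\in\V^I\mid\Pi[t]\ne\emptyset\}.
\]
Clearly $\Pi\preceq\Lambda$ implies $R(\Pi)\subseteq R(\Lambda)$. Also,
$\Pi[t]\ne\emptyset$ iff some $(u_i)_i\in R(\Pi)$ has $u_i\in t_i$ for all $i$.
So profiles with the same range permit the same testimonies.

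A \emph{policy} $q$ for $\Pi$ gives, for each source $i$ and cell $A\in\Pi_i$, a
probability distribution $q_i(\cdot\mid A)$ on $\F$ which vanishes on formulas
disjoint from $A$. Given true valuations $v_1,v_2,\dots$, source $i$ draws its
report $t^c_i$ for case $c$ from $q_i(\cdot\mid\Pi_i[v_c])$. All these draws are
independent, and $\ast$ says nothing. We write $\sigma_T$ for the reports on the
first $T$ cases, and $W_T=(\Pi,v_1,\dots,v_T)$ for the actual world.

\begin{definition}
An \emph{environment} is a triple $(\mu,\Pi,q)$, where $\mu$ is a distribution
on $\V$ with full support, and $q$ is a policy for $\Pi$ with
$q_i(\phi\mid A)>0$ whenever $\phi\in\F$ meets $A$. In an environment the
valuations are drawn independently from $\mu$, so the testimonies are i.i.d.\
with the \emph{report distribution}
\[
P(t)=\sum_{v\in\V}\mu(v)\prod_{i\in I}q_i(t_i\mid\Pi_i[v]).
\]
A profile \emph{explains} $P$ if it is the profile of some environment with
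report distribution $P$.
\end{definition}

Note that $P(t)>0$ iff $\Pi[t]\ne\emptyset$. In particular, all profiles which
explain $P$ have the same range.

\begin{example}
\label{ex:doctors}
Take variables $x,y$ and sources $a,b$. Let $\Pi_a=\{x,\neg x\}$ and
$\Pi_b=\{y,\neg y\}$. Let $\mu$ give probability $3/8$ to each model of
$x\leftrightarrow y$, and $1/8$ to each other valuation. With
$\F=\V\cup\{\top\}$, let each doctor abstain with probability $1/100$, and
otherwise name a uniformly random valuation in the true cell. Apart from the
abstentions, this is the scenario of the introduction.
\end{example}

\subsection{Postulates}

A \emph{method} consists of one operator for each number $T$ of cases. It may
depend on $m$, $n$ and $\F$, but it is not told the environment. We call it
conditioning or score-based if all its operators are. We call it
\emph{elementary} if its operators are elementary at every sequence consisting
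of one testimony from $\F^I$ per case. (In~\cite{SB22} the condition is imposed
at all sequences.) Below, ``w.h.p.'' means with probability tending to $1$ as
$T\to\infty$.

\begin{postulate}{Truth-tracking}
In every environment, $W_T\in\mods(B^{\sigma_T})$ w.h.p.
\end{postulate}
\begin{postulate}{$\delta$-Safety}
For every profile, policy and fixed sequence of valuations, with probability at
least $1-\delta$ we have $W_T\in\mods(B^{\sigma_T})$ for all $T$.
\end{postulate}

\emph{Truth-tracking} asks that in the limit all beliefs are true, whether they
concern the cases or the presence or absence of expertise. \emph{Safety} applies
from the first case onwards and assumes nothing about the valuations. Both can
be met by believing only what is known, so we also ask for strength. A method
with beliefs $B$ \emph{dominates} one with beliefs $B'$ if, in every
environment, $B'^{\sigma_T}\sqsubseteq B^{\sigma_T}$ w.h.p.

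\begin{postulate}{Optimality}
The method is truth-tracking and dominates every truth-tracking method.
\end{postulate}

\begin{example}
None of \textsf{var-based-cond}, \textsf{part-based-cond} and
\textsf{excess-min} is truth-tracking. Suppose the actual profile is trivial. It
always remains possible that source $1$ is an expert on everything and the
others are ignorant. Once source $1$ has reported something other than $\top$,
all three operators strictly prefer this to the trivial profile. They therefore
believe, falsely, that somebody has non-trivial expertise.
\end{example}

\section{Demonstrable Expertise}
\label{sec:demonstrable}

If a source cannot distinguish $u$ from $u'$, then its choice between these two
reports carries no information about the other sources. This suggests the
following definition, which refers only to observable quantities.

\begin{definition}
The \emph{demonstrable profile} $\Pi^P$ of a report distribution $P$ places $u$
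and $u'$ in the same cell of $\Pi^P_i$ iff
\[
P(t_{-i}=s\mid t_i=u)=P(t_{-i}=s\mid t_i=u')\quad\text{for all }s.
\]
\end{definition}

\begin{theorem}
\label{thm:least}
Let $(\mu,\Pi,q)$ be an environment with report distribution $P$. Then $\Pi^P$
explains $P$. Moreover, a profile $\Lambda$ explains $P$ if and only if
$\Lambda\preceq\Pi^P$ and $R(\Lambda)=R(\Pi)$.
\end{theorem}

So the sources certainly have the expertise in $\Pi^P$, and they may all
simultaneously have no more. Usually little of the actual expertise is lost.

\begin{proposition}
\label{prop:generic}
Fix $\Pi$. For all $\mu$ outside a set of Lebesgue measure zero, the following
holds in every environment $(\mu,\Pi,q)$. Distinct cells $A,A'\in\Pi_i$ lie in
the same cell of $\Pi^P_i$ if and only if $A\cup A'$ is contained in a single
cell of $\Pi_j$ for every $j\ne i$.
\end{proposition}

Thus the distinction between $A$ and $A'$ need not be shared by anyone else. For
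almost all $\mu$, it is enough that another source makes \emph{some} distinction
within $A\cup A'$.

The definition of $\Pi^P$ involves all the sources at once, but only a few need
be consulted at a time. A \emph{pattern} is a partial map $e$ from $I$ to $\V$,
and a testimony $t$ \emph{matches} $e$ if $t_j=e(j)$ throughout the domain of
$e$. A \emph{witness} for $i$ is a pattern whose domain consists of at most $n$
sources other than $i$. Write $P_i(u,e)$ for the probability that $t_i=u$ and
$t$ matches $e$, and $P_i(u)$ when $e$ is empty. Put
\[
\Delta_P(i,u,u',e)=P_i(u,e)P_i(u')-P_i(u',e)P_i(u).
\]

\begin{theorem}
\label{thm:witness}
Let $P$ be the report distribution of an environment. Then $u$ and $u'$ lie in
different cells of $\Pi^P_i$ if and only if $\Delta_P(i,u,u',e)\ne0$ for some
witness $e$ for $i$. For $m\ge n+1$, the bound $n$ in the definition of a
witness cannot be lowered.
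\end{theorem}

\section{An Optimal Construction}
\label{sec:construction}

Fix $0<\delta<1$. There are at most $M=(m2^n+1)^{n+1}$ patterns on at most $n+1$
sources. Set
\[
\varepsilon_T=\sqrt{\frac{\ln(4MT^2/\delta)}{2T}}.
\]
For an arbitrary sequence $\sigma$ on $T$ cases, the \emph{frequency} of a
pattern $e$ is the fraction of cases $c$ such that $\tuple{j,c,e(j)}\in\sigma$
for all $j$ in the domain of $e$. Define $\Delta_\sigma$ like $\Delta_P$, with
frequencies in place of probabilities.

\begin{definition}
\label{def:corr}
Link $u$ and $u'$ for source $i$ if $|\Delta_\sigma(i,u,u',e)|\le4\varepsilon_T$
for every witness $e$ for $i$. Let $\widehat\Pi^\sigma_i$ be the partition of
$\V$ into the connected components of these links. The operator \corr{} is given
by
\[
\Y_\sigma=\{W\in\X_\sigma\mid\Pi^W\preceq\widehat\Pi^\sigma\}
\]
if this set is non-empty, and by $\Y_\sigma=\X_\sigma$ otherwise.
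\end{definition}

The examples of~\cite{SB22} grant expertise until it is refuted, whereas \corr{}
grants it once it has been demonstrated. To say how long this takes, define the
\emph{gap} $\gamma$ of an environment as the least value of
$\max_e|\Delta_P(i,u,u',e)|$, over all $i$ and all $u,u'$ in different cells of
$\Pi_i^P$. If there are no such pairs, put $\gamma=1$. By
Theorem~\ref{thm:witness}, $\gamma>0$.

\begin{theorem}
\label{thm:optimal}
For every vocabulary:
\begin{enumerate}
\item \corr{} satisfies $\delta$-Safety and Truth-tracking.
\item In an environment with gap $\gamma>8\varepsilon_T$, with probability at
least $1-\delta/(2T^2)$ we have $\widehat\Pi^{\sigma_T}=\Pi^P$, and the models
of the propositional beliefs in each case $c$ are exactly $\Pi^P[t^c]$.
\item \corr{} satisfies Optimality.
\end{enumerate}
\end{theorem}

This answers the question in our title: a truth-tracking method can come to
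believe $E_i(\phi)$ if and only if $\phi$ is a union of cells of $\Pi^P_i$.

The condition in part 2 holds after
$O\bigl(\gamma^{-2}(n^2+n\log m+\log\frac1{\gamma\delta})\bigr)$ cases. For fixed
$n$, the profile $\widehat\Pi^{\sigma_T}$ is computable in time polynomial in
$m$ and $T$. Neither bound is polynomial in $n$, since $\gamma\le2^{-n}$
whenever $\Pi^P$ is non-trivial.

Optimality is also compatible with much of the axiomatic theory of~\cite{SB22},
which concerns arbitrary sequences. We recall the relevant properties.
\begin{itemize}
\item The \emph{basic postulates} ask that outputs be closed, independent of the
order and syntax of reports, and consistent whenever the reports of $\ast$ in
each case are. Beliefs must extend knowledge, and knowledge must be generated by
prior knowledge and the soundness of the reports.
\item \emph{Duplicate-removal} says that repeating a report changes nothing.
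\item \emph{AGM-$\ast$} says that a report from $\ast$, if not known to be
false, revises the propositional beliefs of its case by an AGM operator.
\item \emph{H-Boundedness} is equivalent, for model-based operators, to
case-independent selectivity \cite[Theorem~4]{SB22}. This means that, whenever
the reports of $\ast$ are consistent, the propositional beliefs of each case are
generated by weakenings of its reports. The weakening may depend on $\sigma$,
the source and the formula, but not on the case.
\end{itemize}

\begin{proposition}
\label{prop:postulates}
\corr{} is elementary at every sequence, and satisfies the basic postulates,
Duplicate-removal, AGM-$\ast$ and H-Boundedness.
\end{proposition}

Whether the three earlier operators satisfy H-Boundedness was left open
in~\cite{SB22}. They do not.

\begin{example}
With one variable $p$ and two ordinary sources, consider
\[
(\tuple{1,c_1,p},\tuple{2,c_1,\neg p},\tuple{1,c_2,p},\tuple{2,c_3,p},
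\tuple{1,c_4,p},\tuple{2,c_4,p}).
\]
Each of the three operators selects the possible worlds in which exactly one
source is an expert on $p$. Only tautologies are then propositional beliefs in
$c_2$ and $c_3$, so each source's report of $p$ would have to be weakened to
$\top$. Yet $p$ is believed in $c_4$.
\end{example}

\section{Conditioning and Score-based Operators}
\label{sec:limits}

Could a better order or a better score match \corr{}? There is much freedom
here. Scores may change with $T$, and may inspect the valuations of all cases at
once. For instance, they may reward worlds in which two conditions are
correlated.

\subsection{Sources Who May Abstain}

Some expertise shows itself in the testimonies which \emph{never} occur. For
example, the decisive reports of two experts on $p$ never disagree about $p$.
Define the \emph{overt profile} $\Pi^\circ$ by placing $u$ and $u'$ in the same
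cell of $\Pi_i^\circ$ iff exchanging $u$ and $u'$ in coordinate $i$ never
affects membership of $R(\Pi)$. We show in the appendix that this is the
coarsest profile with range $R(\Pi)$. Hence
\[
\Pi\preceq\Pi^P\preceq\Pi^\circ .
\]

\begin{definition}
The conditioning operator \rangecond{} has $W\le W'$ iff
$|R(\Pi^W)|\le|R(\Pi^{W'})|$.
\end{definition}

This operator is elementary, and it makes no use of frequencies. Nevertheless no
elementary scoring scheme improves on it.

\begin{theorem}
\label{thm:collapse}
Suppose $\top\in\F$. Then \rangecond{} is truth-tracking, and it dominates every
truth-tracking elementary score-based method. In every environment, w.h.p.\ the
models of its propositional beliefs in each case $c$ are exactly
$\Pi^\circ[t^c]$.
\end{theorem}

The idea is as follows. When two profiles explain the same distribution, a
truth-tracking method must suspend judgement between them, so their worlds must
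tie. A sum of independent scores which ties with probability close to $1$ must
tie identically. We then use abstentions to construct an environment in which
judgement must be suspended, but whose reports fit the valuations of the
environment we care about. The ties carry over to the latter, however strong its
statistical evidence may be.

The loss can be total. Call $\Pi$ a \emph{panel of specialists} if each $\Pi_i$
groups valuations by their values on a set $Q_i$ of variables, where the $Q_i$
are pairwise disjoint, together contain every variable, and none contains every
variable. Any number of the $Q_i$ may be empty.

\begin{corollary}
\label{cor:specialists}
Suppose $\top\in\F$, and let $\Pi$ be a panel of specialists. For almost all
$\mu$, the following hold w.h.p.\ in every environment $(\mu,\Pi,q)$.
\begin{enumerate}
\item \corr{} believes every true formula $E_i(\phi)$, and identifies the true
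valuation of every case with a decisive testimony.
\item Any given truth-tracking elementary score-based method has only
tautologies as propositional beliefs, and believes $E_i(\phi)$ for no ordinary
source $i$ and contingent $\phi$.
\end{enumerate}
\end{corollary}

Both conclusions hold in Example~\ref{ex:doctors}, where $\Pi^P=\Pi$ and
$\Pi^\circ$ is trivial.

\subsection{Arbitrary Vocabularies}

A single vague formula in the vocabulary already rules out optimality. Without
vagueness, on the other hand, a plausibility order fixed before any report is
received can carry out the whole statistical inference.

\begin{theorem}
\label{thm:dichotomy}
Let $m,n\ge2$. The following are equivalent.
\begin{enumerate}
\item Some elementary conditioning method is optimal.
\item Some elementary score-based method is optimal.
\item Every formula in $\F$ has exactly one model.
\end{enumerate}
\end{theorem}

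Roughly, the order used for $\F=\V$ prefers worlds in which the cells of
different sources are most strongly correlated across the cases.

Finally, elementariness cannot be dropped from the negative results. A score can
otherwise use the valuations of uninformative cases to store a sample of the
reports, in a way that leaves no trace in the beliefs.

\begin{proposition}
\label{prop:nonelementary}
If $\top\in\F$, there is an optimal score-based method when elementariness is
not required.
\end{proposition}

\section{Related Work}
\label{sec:related}

\paragraph{Belief change and truth-tracking.}
The closest work is~\cite{SB24}, which studies what can be learned about
valuations and partitions when sources report all that they consider possible.
In our model a single case does not reveal a source's cell, and the evidence
lies in the joint frequencies of reports. Weakening a report $\phi$ to
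$\Pi_i[\phi]$ is due to Booth and Hunter~\cite{BH18}, who take the partition as
given; Theorem~\ref{thm:optimal} says which partition to use when it is unknown.
Everaere, Konieczny and Marquis~\cite{EKM} prove jury theorems for belief
merging, assuming that sources are sufficiently reliable.

Baltag, Gierasimczuk and Smets~\cite{BGS} show that conditioning is a universal
learning method on sound and complete data streams. Theorem~\ref{thm:dichotomy}
determines when the analogous statement holds for elementary conditioning in our
setting. Baltag, Rafiee Rad and Smets~\cite{BRS} use a non-AGM rule to learn
from samples, since samples eliminate no distribution. Conditioning can succeed
here because worlds record the valuation of each case.

\paragraph{Learning from crowds.}
Our environments are latent class models of the Dawid--Skene kind~\cite{DS}.
Standard identifiability results for such models use rank conditions, and
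recover the states up to relabelling~\cite{AMR,Ibrahim}. Yu, Ding and
Bach~\cite{YDB} allow sources which name a group of classes, with the groups
specified in advance. Here the partitions are unknown and may be arbitrarily
coarse. Theorem~\ref{thm:least} needs no rank condition, and soundness removes
the ambiguity of labels.

\paragraph{Sufficient statistics.}
Grouping signals by the conditional distributions they induce is the classical
construction of a minimal sufficient statistic. James, Mahoney and
Crutchfield~\cite{JMC} study its simultaneous use on two and three variables,
and a related clustering of signals appears in peer
prediction~\cite{Shnayder}. The merging step in Theorem~\ref{thm:least} uses
this idea. What soundness adds is that the statistic is itself a profile, which
bounds the actual expertise. The order in Theorem~\ref{thm:dichotomy} adapts the
principle of maximising mutual information between views~\cite{KS,Cao}. The
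halving argument for Theorem~\ref{thm:witness} is standard (see,
e.g.,~\cite{WY}), and Proposition~\ref{prop:nonelementary} borrows from coding
for memories with defective cells~\cite{KT}.

\section{Conclusion}
\label{sec:conclusion}

\paragraph{Summary.}
For independent sources in the environments studied here, the expertise that can
be learned without ground truth is exactly $\Pi^P$. It can be learned safely by
an operator satisfying the basic postulates. If sources may abstain,
truth-tracking elementary score-based methods stop at $\Pi^\circ$, which
conditioning already reaches. So, although score-based operators satisfy
postulates that conditioning largely cannot~\cite{SB22}, they have no greater
learning power in this setting.

\paragraph{Future work.}
Some assumption on how sources guess is necessary. If a testimony could be drawn
from any distribution on those sound at the true valuation, then $\Pi^\circ$
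would always account for the data: draw $t$ first, and then a valuation from
$\Pi^\circ[t]$. Intermediate assumptions, such as a bounded number of colluding
sources, remain to be studied, as do vocabularies without the single valuations.
Our negative results use the truth of beliefs about expertise, and we do not
know whether they survive if only propositional beliefs must be true. We also
have not found the exact limit of elementary score-based methods for vague
vocabularies which omit $\top$.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:least}}

Consider any environment $(\mu,\Pi,q)$ with report distribution $P$. Since the
sources are independent given $v$,
\begin{equation}
\label{eq:factor}
P(t_i=\phi,\ t_{-i}=s)
=\sum_{A\in\Pi_i}\mu(A)\,q_i(\phi\mid A)\Pr(t_{-i}=s\mid v\in A).
\end{equation}
When $\phi$ is a single valuation $u$, only $A=\Pi_i[u]$ contributes, and
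$\mu(A)q_i(u\mid A)>0$. Hence
\begin{equation}
\label{eq:anchor}
P(t_{-i}=s\mid t_i=u)=\Pr(t_{-i}=s\mid v\in\Pi_i[u]).
\end{equation}
It follows that every profile explaining $P$ refines $\Pi^P$. All such profiles
have the same range, so this proves the ``only if'' direction.

\paragraph{Merging cells.}
We next show that $\Pi^P$ explains $P$. Fix $i$. For $\bar A\in\Pi^P_i$ put
\[
q'_i(\phi\mid\bar A)=\sum_{A\in\Pi_i,\ A\subseteq\bar A}
\frac{\mu(A)}{\mu(\bar A)}\,q_i(\phi\mid A).
\]
This is positive exactly when $\phi$ meets $\bar A$. By~\eqref{eq:anchor},
$\Pr(t_{-i}=s\mid v\in A)$ is the same for all cells $A\subseteq\bar A$, and so
equals $\Pr(t_{-i}=s\mid v\in\bar A)$. Grouping the terms of~\eqref{eq:factor}
now shows that replacing $\Pi_i,q_i$ by $\Pi_i^P,q'_i$ gives an environment with
the same report distribution. As $\Pi^P$ depends only on $P$, we can do this for
each source in turn. Thus $\Pi^P$ explains $P$, and $R(\Pi^P)=R(\Pi)$.

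\paragraph{Splitting cells.}
For the ``if'' direction, let $\Lambda\preceq\Pi^P$ with $R(\Lambda)=R(\Pi^P)$.
Draw $(v,t)$ from the environment $(\mu,\Pi^P,q')$ just constructed.
Independently for each $i$, choose $A_i$ uniformly among the cells of
$\Lambda_i$ which lie in $\Pi^P_i[v]$ and meet $t_i$. Write $\bar A_i$ for the
cell of $\Pi^P_i$ containing $A_i$. Then
\[
\Pr(A_1,\dots,A_m,t)=\mu\Bigl(\bigcap_i\bar A_i\Bigr)\prod_i\kappa_i(A_i,t_i).
\]
Here $\kappa_i(A,\phi)$ is zero if $\phi$ misses $A$, and otherwise it is
$q'_i(\phi\mid\bar A)$ divided by the number of $\Lambda_i$-cells in $\bar A$
which meet $\phi$. Let $q''_i(\cdot\mid A)$ be the normalisation of
$\kappa_i(A,\cdot)$. It is positive exactly on the formulas of $\F$ meeting $A$.
Given $A_1,\dots,A_m$, the reports are independent with laws
$q''_i(\cdot\mid A_i)$.

If $(A_i)_i$ has positive probability, then any choice of $u_i\in A_i$ gives a
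member of $R(\Pi^P)=R(\Lambda)$. So $\bigcap_iA_i\ne\emptyset$. Draw $w$
uniformly from this intersection, using fresh randomness, and let $\mu''$ be its
law. Every valuation $w_0$ has positive probability, since the tuple
$(\Lambda_i[w_0])_i$ does. Given $w$, the reports are independent with laws
$q''_i(\cdot\mid\Lambda_i[w])$. Hence $(\mu'',\Lambda,q'')$ is an environment
with report distribution $P$. \qed

\subsection{Proof of Theorem~\ref{thm:witness} and Proposition~\ref{prop:generic}}

Both results follow from one lemma.

\begin{lemma}
\label{lem:cells}
Take an environment $(\mu,\Pi,q)$, a source $i$, and valuations $u,u'$ with
cells $A,A'\in\Pi_i$. Put $z(v)=(\Pi_j[v])_{j\ne i}$. The following are
equivalent:
\begin{enumerate}
\item[(a)] $u$ and $u'$ lie in the same cell of $\Pi^P_i$;
\item[(b)] $\Delta_P(i,u,u',e)=0$ for every witness $e$ for $i$;
\item[(c)] $z(v)$ has the same law given $v\in A$ as given $v\in A'$.
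\end{enumerate}
\end{lemma}

\begin{proof}
Write $P(e\mid u)=P_i(u,e)/P_i(u)$. Then
\[
\Delta_P(i,u,u',e)=P_i(u)P_i(u')\bigl(P(e\mid u)-P(e\mid u')\bigr),
\]
so (a) implies (b). The law of $t_{-i}$ given $v$ depends only on $z(v)$, so (c)
implies (a) by~\eqref{eq:anchor}.

Suppose (c) fails. Let $g$ be the difference of the two laws and let $G$ be its
support, so that $1\le|G|\le2^n$. Starting with $G$, repeat the following while
at least two tuples remain. Choose a coordinate on which they do not all agree,
and keep the tuples having a least frequent value among those occurring there.
Each step keeps at least one and at most half of the tuples. We end with a tuple
$z^0$ and a set $J$ of at most $n$ coordinates, such that no other member of $G$
agrees with $z^0$ on $J$.

Choose $e(j)\in z^0_j$ for $j\in J$. Source $j$ can report $e(j)$ only when its
cell is $z^0_j$. By~\eqref{eq:anchor},
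\[
P(e\mid u)-P(e\mid u')=\sum_z g(z)\prod_{j\in J}q_j(e(j)\mid z_j)
=g(z^0)\prod_{j\in J}q_j(e(j)\mid z^0_j)\ne0.
\]
So (b) fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:witness}]
The first claim is the equivalence of (a) and (b). For the second, let $\mu$ be
uniform and let $\Pi_j=\{p_j,\neg p_j\}$ for $j\le n$. Let $\Pi_{n+1}$ divide
the valuations by the parity of the number of true variables, and let any other
partitions be $\{\V\}$. Take $i=n+1$ and $u,u'$ of different parity. Condition
(c) fails, since the cells of sources $1,\dots,n$ determine the parity. But any
$n-1$ variables are uniformly distributed given either parity. So
$P(e\mid u)=P(e\mid u')$ for every pattern $e$ on at most $n-1$ other sources.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
If $z$ is constant on $A\cup A'$, then (c) holds for every $\mu$. Otherwise
there are $v\in A$ and $v'\in A'$ with $z(v)\ne z(v')$. Put
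$Z=\{w\mid z(w)=z(v)\}$. Condition (c) requires
\[
\mu(A\cap Z)\mu(A')-\mu(A'\cap Z)\mu(A)=0.
\]
The left side is a polynomial in $\mu$ which equals $1/4$ when
$\mu(v)=\mu(v')=1/2$. Its zero set therefore has measure zero in the simplex.
There are finitely many triples $(i,A,A')$, so the result follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:optimal}}

We first identify worlds which a truth-tracking method cannot exclude. Note that
\[
\X_{\sigma_T}(\Lambda)=\{\Lambda\}\times\prod_{c\le T}\Lambda[t^c].
\]

\begin{lemma}
\label{lem:box}
Fix a method, a profile $\Lambda$ and a report distribution $P$. Let
$(w_c,t^c)$ be i.i.d.\ pairs such that $t^c$ has law $P$, and the law of $w_c$
given $t^c$ has support $\Lambda[t^c]$. If
$(\Lambda,w_1,\dots,w_T)\in\mods(B^{\sigma_T})$ w.h.p., then
$\X_{\sigma_T}(\Lambda)\subseteq\mods(B^{\sigma_T})$ w.h.p. In particular, this
inclusion holds w.h.p.\ if the method is truth-tracking and $\Lambda$ explains
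$P$.
\end{lemma}

\begin{proof}
Let $\eta>0$ be the least positive value of $\Pr(w_c=w\mid t^c=t)$. It does not
depend on $T$. Condition on a sequence $\sigma_T$ for which the inclusion fails.
Then there are a case $c$ and a valuation $w\in\Lambda[t^c]$ such that some
member of $B^{\sigma_T}_c$ is false under $\Lambda$ and $w$. With conditional
probability at least $\eta$ we have $w_c=w$. So the inclusion fails with
probability at most
\[
\eta^{-1}\Pr\bigl((\Lambda,w_1,\dots,w_T)\notin\mods(B^{\sigma_T})\bigr),
\]
which tends to $0$. For the last claim, draw the pairs from an environment with
profile $\Lambda$ and report distribution $P$. The inclusion is an event about
$\sigma_T$ alone, so its probability depends only on $P$.
\end{proof}

In an environment with report distribution $P$, put
$\Y^*_T=\{W\in\X_{\sigma_T}\mid\Pi^W\preceq\Pi^P\}$. By
Theorem~\ref{thm:least}, $W_T\in\Y_T^*$.

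\begin{lemma}
\label{lem:criterion}
In every environment, w.h.p.\ the profile of every world in $\Y^*_T$ explains
$P$. A method is optimal if, in every environment, $B^{\sigma_T}=\Th(\Y^*_T)$
w.h.p.
\end{lemma}

\begin{proof}
W.h.p.\ every member of $R(\Pi)$ occurs among the first $T$ testimonies. Then
each $W\in\Y^*_T$ has
$R(\Pi)\subseteq R(\Pi^W)\subseteq R(\Pi^P)=R(\Pi)$, so $\Pi^W$ explains $P$ by
Theorem~\ref{thm:least}.

A method as in the statement is truth-tracking because $W_T\in\Y^*_T$. Let $B'$
be the beliefs of any truth-tracking method. Applying Lemma~\ref{lem:box} to
each of the finitely many profiles which explain $P$, we get
$\Y_T^*\subseteq\mods(B'^{\sigma_T})$ w.h.p. This gives
$B'^{\sigma_T}\sqsubseteq\Th(\Y^*_T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Hoeffding's inequality~\cite{Hoeffding} says that the average of $T$ independent
$[0,1]$-valued variables differs from its expectation by more than $\varepsilon$
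with probability at most $2\exp(-2T\varepsilon^2)$. So, whenever the testimonies
are independent, with probability at least $1-\delta/(2T^2)$ every pattern on at
most $n+1$ sources has frequency within $\varepsilon_T$ of its expectation. Call
this event $G_T$. On $G_T$, each value of $\Delta_{\sigma_T}$ is within
$4\varepsilon_T$ of the same expression evaluated at the expected frequencies.

(1) Fix $\Pi$, a policy $q$ and the valuations. Let $u,u'$ lie in the same cell
$A\in\Pi_i$, and let $e$ be a witness for $i$. The expected frequency of $e$
together with $t_i=u$ is $q_i(u\mid A)h(e)$, where
\[
h(e)=\frac1T\sum_{c\le T,\ v_c\in A}\ \prod_{j\in\operatorname{dom}e}
q_j(e(j)\mid\Pi_j[v_c]).
\]
The same holds for $u'$, with the same $h$, and for the empty pattern. So the
expression defining $\Delta$ vanishes at the expected frequencies, and on $G_T$
the valuations $u,u'$ are linked. Thus $G_T$ implies
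$\Pi\preceq\widehat\Pi^{\sigma_T}$, and hence $W_T\in\Y_{\sigma_T}$. Safety
follows since $\sum_T\delta/(2T^2)<\delta$. Averaging the bound $\delta/(2T^2)$
over the valuations gives Truth-tracking.

(2) In an environment the testimonies are i.i.d., and the expected frequencies
are probabilities under $P$. Suppose $G_T$ holds. By Theorem~\ref{thm:witness},
valuations in the same cell of $\Pi_i^P$ are linked. For valuations in different
cells, some witness has
$|\Delta_{\sigma_T}|\ge\gamma-4\varepsilon_T>4\varepsilon_T$. Hence
$\widehat\Pi^{\sigma_T}=\Pi^P$ and $\Y_{\sigma_T}=\Y^*_T$. Every world in this
set has its $c$-th valuation in $\Pi^P[t^c]$. Conversely, the set contains the
non-empty product $\X_{\sigma_T}(\Pi^P)$, so every such valuation occurs.

(3) Since $\varepsilon_T\to0$, this follows from (2) and
Lemma~\ref{lem:criterion}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:postulates}}

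Let $\Lambda^\sigma$ be $\widehat\Pi^\sigma$ if
$\X_\sigma(\widehat\Pi^\sigma)\ne\emptyset$, and the trivial profile otherwise.
Coarsening a profile preserves soundness, so in either case
\[
\Y_\sigma=\{W\in\X_\sigma\mid\Pi^W\preceq\Lambda^\sigma\}.
\]
Thus the operator is elementary at $\sigma$. Closure, containment and the
conditions on knowledge hold for all operators of the form fixed in
Section~\ref{sec:framework}. The output depends only on the set of reports up to
logical equivalence, so order, syntax and duplicates are irrelevant.

Suppose the reports of $\ast$ are consistent in each case. Then
$\X_\sigma(\Lambda^\sigma)\ne\emptyset$, which gives consistency. The
propositional beliefs in case $c$ have the set of models
\[
U_0=\bigcap_{\tuple{i,c,\phi}\in\sigma}\Lambda^\sigma_i[\phi],
\]
where $\Lambda^\sigma_\ast[\phi]=\phi$. The weakening $\Lambda_i^\sigma[\phi]$
does not depend on $c$, so H-Boundedness holds.

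For AGM-$\ast$ we may again suppose that the reports of $\ast$ are consistent,
since otherwise every formula is known to be false. Let $U\supseteq U_0$ be the
set of valuations satisfying the reports of $\ast$ in case $c$. A formula $\phi$
is not known to be false iff it meets $U$. Adding $\tuple{\ast,c,\phi}$ for such
a $\phi$ leaves $\widehat\Pi^\sigma$ unchanged. The new propositional beliefs in
case $c$ therefore have models $U_0\cap\phi$ if this is non-empty, and
$U\cap\phi$ otherwise. This is minimisation in the total preorder with levels
$U_0$, $U\setminus U_0$ and $\V\setminus U$. Minimisation in a total preorder
whose lowest level is the set of models of the beliefs is an AGM
revision~\cite{KM}. \qed

\subsection{Proof of Theorem~\ref{thm:collapse} and Corollary~\ref{cor:specialists}}

The main step transfers ties from one report distribution to another. Fix an
environment $(\mu,\Pi,q)$ and a profile $\Lambda$ with $R(\Lambda)=R(\Pi)$. Draw
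$(v,t)$ from the environment, and then draw $w$ uniformly from $\Lambda[t]$,
which is non-empty. Let $D$ be the law of $(v,w,t)$. Its support is
\[
\Omega=\{(v,w,t)\mid t\in\F^I,\ v\in\Pi[t],\ w\in\Lambda[t]\}.
\]

\begin{lemma}
\label{lem:transfer}
Suppose there is a distribution $D'$ with support $\Omega$ such that
\begin{enumerate}
\item[(i)] $(v,w)$ has the same law under $D'$ as under $D$; and
\item[(ii)] the law $P'$ of $t$ under $D'$ is explained by both $\Pi$ and
$\Lambda$.
\end{enumerate}
Then every truth-tracking elementary score-based method has
$\X_{\sigma_T}(\Lambda)\subseteq\Y_{\sigma_T}$ w.h.p.\ in the environment
$(\mu,\Pi,q)$.
\end{lemma}

\begin{proof}
A sequence $x=(v_c,w_c)_{c\le T}$ of positive probability determines two worlds,
$W=(\Pi,v_1,\dots,v_T)$ and $W'=(\Lambda,w_1,\dots,w_T)$. The sequences of
testimonies which are sound in both form the product set
\[
\Omega_x=\prod_{c\le T}\{t\mid(v_c,w_c,t)\in\Omega\}.
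\]
On $\Omega_x$ both scores are finite, and their difference has the form
\[
h_x(t^1,\dots,t^T)=r_{\sigma_T}(W)-r_{\sigma_T}(W')
=a_x+\sum_{c\le T}h_{x,c}(t^c).
\]
The summands may depend on all of $x$, but each depends on only one testimony.
Call $x$ \emph{tied} if $h_x$ vanishes on the whole of $\Omega_x$.

First draw $T$ independent triples from $D'$. Let $\eta>0$ be the least value of
$D'(t\mid v,w)$ on $\Omega$. We claim that
\[
\Pr(h_x\ne0\mid x)\ge\eta\quad\text{whenever $x$ is not tied.}
\]
If every $h_{x,c}$ is constant on its factor of $\Omega_x$, then $h_x$ is a
non-zero constant and the claim is clear. Otherwise choose $c$ with $h_{x,c}$
non-constant. Whatever the other testimonies are, some value of $t^c$ makes
$h_x$ non-zero. The testimonies are independent given $x$, so this value has
conditional probability at least $\eta$. This proves the claim.

By (ii), Lemma~\ref{lem:box} and elementariness, w.h.p.\ $\Y_{\sigma_T}$
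contains both $\X_{\sigma_T}(\Pi)$ and $\X_{\sigma_T}(\Lambda)$. In that event
$W$ and $W'$ both have minimal score, so $h_x=0$. Therefore
\[
\Pr(x\text{ is not tied})\le\eta^{-1}\Pr(h_x\ne0)\to0.
\]

Now draw the triples from $D$. By (i) the law of $x$ is unchanged, so $x$ is
still tied w.h.p. The world $W$ is now the actual world, so
$W\in\mods(B^{\sigma_T})=\Y_{\sigma_T}$ w.h.p. The testimonies lie in
$\Omega_x$. Hence w.h.p.\ $W'$ has the same score as $W$, and belongs to
$\Y_{\sigma_T}$. Lemma~\ref{lem:box} and elementariness give the conclusion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
We first check that $\Pi^\circ$ is the coarsest profile with range $R(\Pi)$.
Membership of $R(\Lambda)$ depends only on the $\Lambda$-cells of the
coordinates, so $R(\Lambda)=R(\Pi)$ implies $\Lambda\preceq\Pi^\circ$. In
particular $R(\Pi)\subseteq R(\Pi^\circ)$. Conversely, let $t$ be decisive with
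$v\in\Pi^\circ[t]$. The testimony $(v,\dots,v)$ lies in $R(\Pi)$, and it stays
there as its coordinates are changed one at a time to those of $t$. So
$R(\Pi^\circ)=R(\Pi)$.

Fix an environment. W.h.p.\ every member of $R(\Pi)$ occurs in $\sigma_T$. Then
every $W\in\X_{\sigma_T}$ has $R(\Pi^W)\supseteq R(\Pi)$, with equality for the
actual world. So \rangecond{} selects exactly
\begin{equation}
\label{eq:range}
\bigcup_{\Lambda:\ R(\Lambda)=R(\Pi)}\X_{\sigma_T}(\Lambda).
\end{equation}
This set contains $W_T$, which gives Truth-tracking. All its profiles refine
$\Pi^\circ$, and it contains the non-empty product $\X_{\sigma_T}(\Pi^\circ)$.
This gives the stated propositional beliefs.

For domination, it suffices to verify the hypothesis of Lemma~\ref{lem:transfer}
for each $\Lambda$ in~\eqref{eq:range}. Write $t_\top=(\top,\dots,\top)$, and
let $\nu$ be the law of $(v,w)$ under $D$. Every triple $(v,w,t_\top)$ lies in
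$\Omega$, so $\beta=\min_{v,w\in\V}\nu(v,w)$ is positive.

Choose an environment with profile $\Pi^\circ$ in which the sources abstain so
often that its report distribution $P'$ has $P'(t_\top)>1-\beta$. Both $\Pi$ and
$\Lambda$ refine $\Pi^\circ$, which refines $\Pi^{P'}$, and both have the same
range as $\Pi^\circ$. By Theorem~\ref{thm:least} they both explain $P'$. Define
$D'$ on $\Omega$ by
\[
D'(v,w,t)=\frac{P'(t)}{|\Pi[t]|\,|\Lambda[t]|}\quad(t\ne t_\top),
\qquad
D'(v,w,t_\top)=\nu(v,w)-\sum_{t\ne t_\top}D'(v,w,t),
\]
and let it vanish elsewhere. The last sum is at most $1-P'(t_\top)<\beta$, so
$D'$ is positive throughout $\Omega$. Its $(v,w)$-marginal is $\nu$, so it is a
probability distribution. Its $t$-marginal agrees with $P'$ away from $t_\top$,
and hence everywhere.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:specialists}]
For each $i$, some variable outside $Q_i$ belongs to another $Q_j$. No cell of
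$\Pi_i$ is then contained in a cell of $\Pi_j$. By
Proposition~\ref{prop:generic}, $\Pi^P=\Pi$ for almost all $\mu$. For any
decisive $t$, the set $\Pi[t]$ consists of the one valuation which agrees with
$t_i$ on $Q_i$ for every $i$. Part 1 now follows from Theorem~\ref{thm:optimal}.

The same observation gives $R(\Pi)=\V^I$, so $\Pi^\circ$ is trivial. The
set~\eqref{eq:range} thus contains every world with the trivial profile, and
part 2 follows from Theorem~\ref{thm:collapse}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dichotomy}}

Conditioning operators are score-based, so (1) implies (2).

\paragraph{(2) implies (3).}
Suppose $\phi\in\F$ has distinct models $a$ and $b$. Let
$\Pi_1=\{p_1,\neg p_1\}$, let $\Pi_2$ group valuations by their values on
$p_2,\dots,p_n$, and let any other partitions be $\{\V\}$. Let $\Lambda$ be the
trivial profile. Both ranges are $\V^I$.

Take any environment $(\mu',\Pi,q)$ with $\mu'$ uniform. Let $J'$ be its joint
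law of $(v,t)$, and $P'$ its report distribution. The cells of different sources
are independent under $\mu'$, so $P'$ is a product of distributions with full
support on $\F$. Thus $\Lambda$, as well as $\Pi$, explains $P'$.

The testimony $t_\phi=(\phi,\dots,\phi)$ is sound at both $a$ and $b$. Choose
$0<\theta<J'(b,t_\phi)$, and obtain $J$ from $J'$ by moving mass $\theta$ from
$(b,t_\phi)$ to $(a,t_\phi)$. This preserves the support and the law of $t$. Let
$\mu$ be the new law of $v$, and consider the environment $(\mu,\Pi,q)$, with
report distribution $P$. Since $\Lambda[t]=\V$ for all $t$, the product of $J$
with a uniform $w$ satisfies the hypotheses of Lemma~\ref{lem:transfer}. So in
this environment a truth-tracking elementary score-based method w.h.p.\ retains
the worlds with trivial profile, and does not believe $E_1(p_1)$.

Now write $\mu$ as a $2\times2^{n-1}$ matrix indexed by the cells of $\Pi_1$ and
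$\Pi_2$. Its entries equal $\kappa=2^{-n}$, except for $\kappa+\theta$ at $a$
and $\kappa-\theta$ at $b$. Choose two columns which between them contain $a$
and $b$. The resulting minor is $\pm2\kappa\theta$ if $a$ and $b$ share a row or
a column, and $\pm\theta^2$ otherwise. So the two rows are not proportional, and
Lemma~\ref{lem:cells} gives $\Pi_1^P=\Pi_1$. By Theorem~\ref{thm:optimal},
\corr{} believes $E_1(p_1)$ w.h.p. The score-based method does not dominate it,
and so is not optimal.

\paragraph{(3) implies (1).}
Let $\F=\V$. The \emph{total correlation}~\cite{Watanabe} of finite random
variables $Z=(Z_1,\dots,Z_m)$ is $\TC(Z)=\sum_iH(Z_i)-H(Z)$, where $H$ is Shannon
entropy. For a profile $\Gamma$, let $C_P(\Gamma)$ be the total correlation of
$(\Gamma_i[t_i])_i$ when $t$ has law $P$.

We claim that, in every environment,
\begin{equation}
\label{eq:tc}
C_P(\Gamma)<C_P(\Pi^P)\quad\text{whenever }\Gamma\not\preceq\Pi^P.
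\end{equation}
Writing $\mathrm{I}$ for mutual information, we have
$\TC(Z)=\mathrm{I}(Z_i;Z_{-i})+\TC(Z_{-i})$. By the chain rule, replacing $Z_i$
with a function $g(Z_i)$ lowers $\TC$ by $\mathrm{I}(Z_i;Z_{-i}\mid g(Z_i))$.
This quantity is non-negative, and is zero iff $Z_i$ and $Z_{-i}$ are
independent given $g(Z_i)$.

Start from $Z=t$ and replace the coordinates by their cells, one at a time.
Given $\Pi_i^P[t_i]$, the report $t_i$ is independent of $t_{-i}$, and so of any
function of $t_{-i}$. Hence $C_P(\Pi^P)=\TC(t)$. If instead $\Gamma_i$ does not
refine $\Pi^P_i$, begin with coordinate $i$. Some cell of $\Gamma_i$ contains
two reports of positive probability which induce different laws of $t_{-i}$. So
the first step strictly lowers $\TC$, and no later step raises it. This
proves~\eqref{eq:tc}.

We now define the order. For a world $W=(\Lambda,w_1,\dots,w_T)$, let $f$ be the
empirical distribution of the tuples $(\Lambda_i[w_c])_i$. Link two cells
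$A,A'\in\Lambda_i$ if
\begin{equation}
\label{eq:link}
|f(A,z)f(A')-f(A',z)f(A)|\le T^{-1/3}
\end{equation}
for every tuple $z$ of cells of the other sources, where $f(A)$ is the marginal
frequency. Let $\red(W)$ be the profile obtained by merging connected
components. Let $C(W)$ be the total correlation of the empirical distribution of
$(\red(W)_i[w_c])_i$. Put $W\le W'$ iff $C(W)\ge C(W')$. This order does not
refer to any report.

Suppose $\sigma$ consists of one decisive testimony per case, and
$W\in\X_\sigma(\Lambda)$. Then $\Lambda_i[w_c]=\Lambda_i[t^c_i]$ for all $i$ and
$c$. So $\red(W)$ and $C(W)$ depend only on $\Lambda$ and $\sigma$, and the
conditioning method is elementary. Moreover $C(W)=C_T(\red(W))$, where $C_T$ is
defined like $C_P$ from the empirical distribution of the testimonies.

Fix an environment, and let $\Lambda$ explain $P$. Apply Lemma~\ref{lem:cells}
to an environment with profile $\Lambda$ and report distribution $P$, noting
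that $\Lambda_j[v]=\Lambda_j[t_j]$ there. It shows that, with probabilities in
place of frequencies, the left side of~\eqref{eq:link} vanishes for all $z$ iff
$A$ and $A'$ lie in the same cell of $\Pi^P_i$. By Hoeffding's inequality,
w.h.p.\ all the relevant frequencies are within $T^{-1/3}/4$ of their
probabilities. Since $T^{-1/3}\to0$, w.h.p.\ $\red(W)=\Pi^P$ for all
$W\in\X_{\sigma_T}(\Lambda)$. By Lemma~\ref{lem:criterion}, w.h.p.\ all worlds
in $\Y^*_T$ therefore have exactly the same value $C(W)=C_T(\Pi^P)$.

Any other $W\in\X_{\sigma_T}$ has $\Pi^W\not\preceq\Pi^P$, and so
$\red(W)\not\preceq\Pi^P$. For each of the finitely many profiles $\Gamma$,
continuity of entropy gives $C_T(\Gamma)\to C_P(\Gamma)$ in probability.
By~\eqref{eq:tc}, w.h.p.\ all these other worlds have $C(W)<C_T(\Pi^P)$. Thus
$\Y_{\sigma_T}=\Y^*_T$ w.h.p., and the method is optimal by
Lemma~\ref{lem:criterion}. \qed

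\subsection{Proof of Proposition~\ref{prop:nonelementary}}

Choose $L$ with $|\V|^L\ge|\F|^m$, and let $k=\lfloor\sqrt T\rfloor$. Only large
$T$ matters, so assume $kL\le T$. Divide the cases into $kL$ blocks, each of
size at least $\lfloor T/(kL)\rfloor$. Regard $\V$ as the group
$\mathbb{Z}_2^n$, and fix a surjection from $\V^{kL}$ onto $(\F^I)^k$. Applying
it to the block sums of the valuations of a world $W$ gives a sequence $s(W)$ of
$k$ testimonies.

Put $r_0(W)=0$ if $\Pi^W\preceq\widehat\Pi^{s(W)}$, computed as in
Definition~\ref{def:corr} for $k$ cases, and $r_0(W)=1$ otherwise. Give unsound
reports the score $\infty$. Give a sound report $\tuple{i,c,\phi}$ the score $1$
if $i\in I$, $c\le k$ and $\phi$ differs from the corresponding entry of $s(W)$.
Give all other reports the score $0$. The worlds of total score $0$ on
$\sigma_T$ are then those $W\in\X_{\sigma_T}$ with $s(W)=\sigma_k$ and
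$\Pi^W\preceq\widehat\Pi^{\sigma_k}$.

By Theorem~\ref{thm:optimal}, $\widehat\Pi^{\sigma_k}=\Pi^P$ w.h.p. Also,
w.h.p.\ every block contains at least two cases in which all sources abstain.
Indeed, there are $O(\sqrt T)$ blocks, and each fails with probability
exponentially small in $\sqrt T$.

Suppose both events hold. All worlds of score $0$ lie in $\Y^*_T$. Conversely,
take $W\in\Y^*_T$ and a case $c$. In each block, choose a case other than $c$ in
which all sources abstain. By changing the valuations of these cases we can
obtain any block sums without affecting soundness. So some world of score $0$
has the same profile and the same $c$-th valuation as $W$. Since
$\Y_T^*\ne\emptyset$, the minimum score is $0$ and $B^{\sigma_T}=\Th(\Y^*_T)$.
Lemma~\ref{lem:criterion} completes the proof. \qed

\end{document}
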